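# Sample Complexity of Pairwise Language Model Ranking Using a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking language models from human judgments is expensive, so it matters how many judgments each comparison needs. Basu Roy Chowdhury et al. (2026) showed that their oracle evaluator stops after about $\log(1/\alpha)/G^\star$ judgments, where $\alpha$ is the error tolerance and $G^\star$ is the oracle evidence rate. We give a short, self-contained proof of this theorem under its original assumptions. The proof corrects the log evidence by one explicit function of the vote margin. Subtracting the correction gives a process with drift at least $G^\star$, which yields the expected-cost and high-probability bounds. Adding it gives a process with drift at most $G^\star$, which yields the matching lower bound. This also sharpens the original asymptotic equivalence to $\mathbb E[\tau_\alpha]=\log(1/\alpha)/G^\star+O(1)$. The guarantee for a full ranking follows.

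## 1 Introduction

Some prompts reveal more than others about which of two language models people prefer. Basu Roy Chowdhury et al. (2026) exploit this with a sequential evaluator that keeps one evidence process for each possible winner. Each process has its own optimal prompt distribution, and the evaluator mixes the two according to the evidence collected so far. Their main result, Theorem 3.1, says that not knowing the winner has no effect on the leading sample cost.

The difficulty is that the mixture always gives some weight to the wrong distribution, so the evidence generally grows more slowly than the oracle rate. The original proof, which is the only earlier one we know, collects these losses into a random infinite series. It bounds the mean and the tail of that series separately. A further almost-sure argument supplies the lower bound on the expected cost.

In this work, we cancel each loss in the round where it occurs. The weight on the wrong distribution depends only on the *vote margin*, the number of correct labels minus the number of incorrect ones. The margin is a $\pm1$ walk with an upward bias. We write down a potential for this walk whose expected decrease covers the loss. The contributions are:

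- We derive all three claims of the sample-complexity theorem from one drift lemma, using only optional stopping and one application of the Azuma–Hoeffding inequality.
- We obtain a lower bound on the expected cost that matches the upper bound up to an explicit additive constant, for every $\alpha$.

## 2 Background

This section places the argument among earlier work and states the standard facts it uses.

**Adaptive Testing by Betting.** Hsu and Shekhar (2026) select prompts adaptively to evaluate a single model. Sandoval et al. (2026) prove asymptotically matching bounds on rejection times when a bettor also chooses among data sources. The procedure studied here and its ranking guarantee are due to Basu Roy Chowdhury et al. (2026). We keep, and reprove, three of their observations: both prompt distributions favor the correct label, the importance weights drop out of the evidence ratio, and the growth loss is a KL divergence that convexity controls.

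**Drift Analysis.** Reshaping a log-likelihood process so that it has uniform drift goes back to Burnashev and Zigangirov (1975). Closest to our method are the versions in Naghshvar et al. (2015, Lemma 8) and Yang et al. (2021), and our potential borrows its part-linear, part-exponential shape from this line of work. Those results assume that the process attains its full drift once it passes a fixed level. Here the drift is governed by a second process, and it never reaches $G^\star$ if preferences vary across prompts. Paying for a running cost with a Lyapunov function is also classical (Glynn and Meyn, 1996), as is the passage from drift to hitting-time tails (Hajek, 1982; Kötzing, 2016). We use none of these results as a black box.

**Martingale Tools.** Let $Z_t$ be a submartingale with $Z_0=0$ and $|Z_t-Z_{t-1}|\le b$.

- *Optional stopping* (Williams, 1991, §10.10): $\mathbb E[Z_T]\ge0$ for every stopping time $T$ with $\mathbb E[T]<\infty$.
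- *Azuma–Hoeffding* (Hoeffding, 1963; Azuma, 1967): $\mathbb P(Z_t\le-a)\le e^{-a^2/(2b^2t)}$ for $a>0$ and $t\ge1$.

For error control only, we also use the inequality of Ville (1939): a nonnegative supermartingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.

## 3 Sample Complexity of Ranking Using Pairwise Comparisons

We first treat one comparison and then a sorter that makes many. The proofs are in Appendices A and B.

**Problem Setup.** A model pair has a finite prompt set $\mathcal X$ with target distribution $p(x)>0$. On prompt $x$, a judge returns label $1$ with probability $\pi(x)\in[0,1]$, and label $0$ otherwise. The target win rate is $\mu=\mathbb E_p[\pi]$. We assign label $1$ to the better model and assume $\mu\in(1/2,1)$. Put

$$
\ell=\log\frac{\mu}{1-\mu}>0,\qquad
h(x)=\pi(x)\log(2\mu)+(1-\pi(x))\log(2(1-\mu)),\qquad
G^\star=\log\mathbb E_p[e^{h}].
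$$

By Jensen's inequality, $G^\star\ge\mathbb E_p[h]=D_{\mathrm{KL}}(\mu\|1/2)>0$.

### 3.1 Pairwise Evaluation

**The oracle mixture.** Define two prompt distributions and two betting factors by

$$
q^\pm(x)\propto p(x)e^{\pm\ell\pi(x)},\qquad
r^+(1)=r^-(0)=2\mu,\qquad r^+(0)=r^-(1)=2(1-\mu).
$$

The oracle mixture with bet $\mu$ starts from $E_0^+=E_0^-=1$. In round $t$, given the history $\mathcal F_{t-1}$, it draws $X_t$ from

$$
q_t=w_{t-1}q^++(1-w_{t-1})q^-,\qquad w_t=\frac{E_t^+}{E_t^++E_t^-}.
$$

It observes a label with $\mathbb P(Y_t=1\mid\mathcal F_{t-1},X_t)=\pi(X_t)$ and updates

$$
E_t^\pm=E_{t-1}^\pm\,\frac{p(X_t)}{q_t(X_t)}\,r^\pm(Y_t).
$$

These recursions define the processes for all $t$.

**Stopping.** For $\alpha\in(0,1)$, the evaluator stops at

$$
\tau_\alpha=\inf\{t\ge1:\max(E_t^+,E_t^-)\ge1/\alpha\}.
$$

It selects the model with label $1$ if $E^+$ has reached the threshold, and the other model if not.

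**Lemma 3.1 (Validity).** *The evaluator selects the worse model with probability at most $\alpha$.*

**Pairwise sample complexity.** Our constants involve one further quantity, a lower bound on the bias of the labels:

$$
\gamma=\min\bigl\{\mathbb E_{q^+}[2\pi-1],\ \mathbb E_{q^-}[2\pi-1],\ 1-e^{-\ell}\bigr\}.
$$

**Theorem 3.1 (Sample complexity).** *Let $\mu\in(1/2,1)$, and let $0<\pi(x)<1$ for some prompt $x$. Then $\gamma>0$, and for every $\alpha\in(0,1)$,*

$$
-\frac{\ell}{\gamma}\ \le\ G^\star\,\mathbb E[\tau_\alpha]-\log(1/\alpha)\ \le\ 2\ell+\frac{4\ell}{\gamma^2}. \tag{1}
$$

*In particular, $\mathbb E[\tau_\alpha]\sim\log(1/\alpha)/G^\star$ as $\alpha\downarrow0$. There is also a finite $C$, depending only on $(p,\pi)$, such that for all $\alpha,\beta\in(0,1)$ we have $\mathbb E[\tau_\alpha]\le\log(1/\alpha)/G^\star+C$ and, with probability at least $1-\beta$,*

$$
\tau_\alpha\le\frac{\log(1/\alpha)}{G^\star}+C\Bigl\{\sqrt{\log(1/\alpha)\log(2/\beta)}+\log(2/\beta)+1\Bigr\}. \tag{2}
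$$

This contains all of Theorem 3.1 of Basu Roy Chowdhury et al. (2026), and the lower bound in (1) strengthens it. The proof traps $\log\max(E_t^+,E_t^-)$ between two processes with bounded increments. The lower process has drift at least $G^\star$, so the evaluator cannot stop much too late. The upper process has drift at most $G^\star$, so it cannot stop much too early.

### 3.2 The Ranking Algorithm

**Sorting with the evaluator.** Let $\mathcal A$ be a comparison-based sorter that makes at most $M$ requests on every run, all from a set $\mathcal E$ of unordered model pairs. The first request for $(i,j)$ runs the evaluator from unit evidence on fresh judgments, and later requests reuse the answer. The tolerance $\alpha_{ij}\in(0,1)$ may depend on earlier data, such as a pilot sample, but is fixed before that evaluation starts.

Let $\widehat\sigma_{\mathcal A}$ be the resulting order. Let $\sigma^\star_{\mathcal A}$ be the order obtained from the true pairwise winners with the same input and random seed. Let $N$ count the judgments used by the evaluations. As in the original proof, any pilot cost is counted separately.

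**Theorem 3.2 (Sample complexity of ranking).** *Let every pair in $\mathcal E$ satisfy the assumptions of Theorem 3.1, with constants $G^\star_{ij}$ and $C_{ij}$, and let $\sum_{\mathcal E}\alpha_{ij}\le\delta$ almost surely. Then*

$$
\mathbb P(\widehat\sigma_{\mathcal A}\ne\sigma^\star_{\mathcal A})\le\delta,\qquad
\mathbb E[N]\le M\,\mathbb E\Bigl[\max_{(i,j)\in\mathcal E}\Bigl\{\frac{\log(1/\alpha_{ij})}{G^\star_{ij}}+C_{ij}\Bigr\}\Bigr].
$$

Lemma 3.1 and the reduction behind Theorem 3.2 follow the original arguments. We include them to keep the paper self-contained.

## 4 Comparison with the Original Proof

The table compares Appendices A.3–A.5 of Basu Roy Chowdhury et al. (2026) with Appendices A.2–A.3 below.

| Task | Original proof | This proof |
|---|---|---|
| Label bias | A two-case chord inequality and a covariance inequality | One line, Eq. (3) |
| Weight on the wrong distribution | An exponential moment, geometric decay, and a summed random deficit | One drift inequality, Eq. (6) |
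| Upper bound on the mean | A stopping theorem with a random deficit | Optional stopping |
| Lower bound on the mean | Azuma–Hoeffding, Borel–Cantelli, Ville, an almost-sure hitting-time limit, and Fatou | Optional stopping |
| Tail bound | A tail lemma for the deficit, Azuma–Hoeffding, and a union bound | Azuma–Hoeffding |

## 5 Conclusion

One potential of the vote margin accounts for the cost of not knowing the winner. It offsets the evidence lost by sampling from the wrong distribution, and it bounds the lead that the wrong evidence process can hold at stopping. These two properties give the sample-complexity theorem with a bounded remainder in the mean. Like that theorem, our analysis concerns the oracle evaluator. We do not revisit the original paper's extensions to predicted preferences and learned bets.

## References

- K. Azuma. Weighted sums of certain dependent random variables. *Tohoku Mathematical Journal*, 19:357–367, 1967.
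- S. Basu Roy Chowdhury, R. Kidambi, A. Dubey, A. Ahmed, and Y. Alimohammadi. Sample efficient ranking of language models using pairwise comparisons. arXiv:2611.36603, 2026.
- M. V. Burnashev and K. Sh. Zigangirov. On one problem of observation control. *Problems of Information Transmission*, 11(3):213–220, 1975.
- P. W. Glynn and S. P. Meyn. A Liapounov bound for solutions of the Poisson equation. *Annals of Probability*, 24(2):916–931, 1996.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- C.-Y. Hsu and S. Shekhar. Efficient sequential evaluation of large language models. arXiv:2607.17409, 2026.
- T. Kötzing. Concentration of first hitting times under additive drift. *Algorithmica*, 75:490–506, 2016.
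- M. Naghshvar, T. Javidi, and M. Wigger. Extrinsic Jensen–Shannon divergence: Applications to variable-length coding. *IEEE Transactions on Information Theory*, 61, 2015. arXiv:1307.0067.
- R. J. Sandoval, I. Waudby-Smith, and M. I. Jordan. Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925, 2026.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
- H. Yang, M. Pan, A. Antonini, and R. D. Wesel. Sequential transmission over binary asymmetric channels with feedback. arXiv:2111.15042, 2021.

## A Analysis of Pairwise Evaluation

We check validity, construct the two bounding processes, and then stop them. Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$, and $\Delta Z_t=Z_t-Z_{t-1}$ for any process $Z$. Put

$$
B=\log(1/\alpha),\qquad S_t=\log E_t^+,\qquad J_t=\sum_{u=1}^t(2Y_u-1).
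$$

Since $r^-(y)/r^+(y)=e^{-\ell(2y-1)}$, we have $E_t^-/E_t^+=e^{-\ell J_t}$.

### A.1 Error control

*Proof of Lemma 3.1.* The importance weight converts an average over $q_t$ into an average over $p$, so

$$
\mathbb E_{t-1}[E_t^-/E_{t-1}^-]=\mu\, r^-(1)+(1-\mu)\,r^-(0)=4\mu(1-\mu)\le1.
$$

Thus $E^-$ is a nonnegative supermartingale started at $1$. A wrong selection requires it to reach $1/\alpha$, and Ville's inequality applies. ∎

### A.2 A potential for the vote margin

**Lemma A.1 (Bounding processes).** *Under the assumptions of Theorem 3.1, we have $0<\gamma<1$ and $|\Delta S_t|\le2\ell$. Let $K=4\ell/\gamma$. There are adapted processes $L$ and $U$, with $L_0=-K/\gamma$, $U_0=\ell/\gamma$, and increments of absolute value at most $2\ell+K$, such that*

$$
L_t\le S_t\le\log\max(E_t^+,E_t^-)\le U_t,\qquad
\mathbb E_{t-1}[\Delta U_t]\le G^\star\le\mathbb E_{t-1}[\Delta L_t].
$$

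*Proof.* **Step 1: The margin is biased upward.** Each of $q^+$ and $q^-$ has the form $pf/\mathbb E_p[f]$, with $f=e^{\ell\pi}$ or $f=e^{\ell(1-\pi)}$. In both cases $1\le f\le e^\ell$, and $f>1$ at any prompt with $0<\pi(x)<1$. Hence

$$
\mathbb E_p[f\pi]>\mu=e^\ell(1-\mu)\ge\mathbb E_p[f(1-\pi)]. \tag{3}
$$

This says that $\mathbb E_{q^\pm}[2\pi-1]>0$, so $0<\gamma<1$. Because $q_t$ is a mixture of $q^+$ and $q^-$, the margin $J$ steps up with conditional probability at least $(1+\gamma)/2$.

The bounds on $f$ also give $e^{-\ell}\le q^\pm/p\le e^\ell$, and the same then holds for $q_t/p$. The two values of $\log r^+$ have opposite signs and differ by $\ell$, so $|\log r^+|\le\ell$. Together these give $|\Delta S_t|\le2\ell$.

**Step 2: The margin controls the growth loss.** Since $h-\ell\pi$ is constant, $pe^h=e^{G^\star}q^+$. Therefore

$$
\mathbb E_{t-1}[\Delta S_t]=\sum_xq_t(x)\log\frac{p(x)e^{h(x)}}{q_t(x)}=G^\star-D_{\mathrm{KL}}(q_t\|q^+). \tag{4}
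$$

For integers $j$, let $g(j)=\min\{1,(1-\gamma)^j\}$. As $e^{-\ell}\le1-\gamma$, we have $1-w_t=(1+e^{\ell J_t})^{-1}\le g(J_t)$. Convexity of the divergence and the bound $q^-/q^+\le e^{2\ell}$ now give

$$
0\le D_{\mathrm{KL}}(q_t\|q^+)\le(1-w_{t-1})\,D_{\mathrm{KL}}(q^-\|q^+)\le2\ell\,g(J_{t-1}). \tag{5}
$$

**Step 3: A potential pays for the loss.** Define

$$
\Phi_t=\sum_{i\ge J_t}g(i).
$$

Then $\Phi_0=1/\gamma$ and $|\Delta\Phi_t|\le1$. Also $\Phi_t\ge\max\{0,-J_t\}$, because $g=1$ on the negative integers.

Let $j=J_{t-1}$. An upward step lowers $\Phi$ by $g(j)$. A downward step raises it by $g(j-1)\le g(j)/(1-\gamma)$. By Step 1,

$$
\mathbb E_{t-1}[\Delta\Phi_t]\le-\frac{1+\gamma}{2}\,g(j)+\frac{1-\gamma}{2}\cdot\frac{g(j)}{1-\gamma}=-\frac\gamma2\,g(J_{t-1}). \tag{6}
$$

Now set

$$
L_t=S_t-K\Phi_t,\qquad U_t=S_t+\ell\,\Phi_t.
$$

Both drift bounds follow from (4)–(6), since $K\gamma/2=2\ell$. The pathwise bounds follow from $\log\max(E_t^+,E_t^-)=S_t+\ell\max\{0,-J_t\}$. The initial values and increment bounds follow from those of $S$ and $\Phi$, using $\ell\le K$. ∎

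### A.3 Sample cost of the oracle mixture

*Proof of Theorem 3.1.* By Lemma A.1,

$$
Z_t=L_t+K/\gamma-tG^\star
$$

is a submartingale with $Z_0=0$ and increments bounded by $b=2\ell+K+G^\star$.

**Step 1: Bound the mean from above.** Let $T=\min\{\tau_\alpha,m\}$ for an integer $m\ge1$. Then $S_{T-1}<B$, so $L_T\le S_T\le B+2\ell$. Optional stopping gives

$$
0\le\mathbb E[Z_T]\le B+2\ell+K/\gamma-G^\star\,\mathbb E[T].
$$

Letting $m\to\infty$ proves the upper bound in (1). In particular, $\mathbb E[\tau_\alpha]<\infty$.

**Step 2: Bound the mean from below.** Whichever process reaches the threshold, $U_{\tau_\alpha}\ge B$. Optional stopping for the submartingale $U_0+tG^\star-U_t$, which has bounded increments, gives

$$
0\le\ell/\gamma+G^\star\,\mathbb E[\tau_\alpha]-B.
$$

This completes (1). Dividing (1) by $B$ gives the asymptotic equivalence.

**Step 3: Bound the tail.** Put

$$
\Lambda=2\log(2/\beta)>1,\qquad c=\frac{b+K/\gamma}{G^\star},\qquad
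t=\Bigl\lceil\bigl(\sqrt{B/G^\star}+c\sqrt\Lambda\bigr)^2\Bigr\rceil.
$$

Then $t\ge\sqrt t\,\bigl(\sqrt{B/G^\star}+c\sqrt\Lambda\bigr)\ge B/G^\star+c\sqrt{t\Lambda}$. Since $t\Lambda\ge1$, it follows that

$$
tG^\star\ge B+K/\gamma+b\sqrt{t\Lambda}.
$$

On $\{\tau_\alpha>t\}$ we have $L_t<B$, and hence $Z_t<-b\sqrt{t\Lambda}$. The Azuma–Hoeffding inequality gives $\mathbb P(\tau_\alpha>t)\le e^{-\Lambda/2}\le\beta$. Finally,

$$
t\le B/G^\star+2c\sqrt{B\Lambda/G^\star}+c^2\Lambda+1.
$$

So (2) holds with $C=\max\{1,\ c,\ 2c^2,\ 2c\sqrt{2/G^\star}\}$. The same $C$ works for the mean, because $c\ge(2\ell+K/\gamma)/G^\star$. ∎

## B Analysis of Ranking

*Proof of Theorem 3.2.* For $k\le M$, let $I_k$ indicate that a $k$-th fresh evaluation takes place. If it does, let $(i_k,j_k)$ be its pair. The indicator, the pair and its tolerance are all determined before that evaluation begins. Its judgments are fresh, so Lemma 3.1 and Theorem 3.1 apply conditionally on everything observed up to that point. In particular, each evaluation ends almost surely.

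**Step 1: Add the error probabilities.** No pair is evaluated twice. The probability that some answer is wrong is therefore at most

$$
\mathbb E\Bigl[\sum_{k=1}^MI_k\,\alpha_{i_kj_k}\Bigr]\le\delta.
$$

If every answer is right, induction on the requests shows that the sorter behaves exactly as it does with the true winners. It then returns $\sigma^\star_{\mathcal A}$.

**Step 2: Add the costs.** Write $V_{ij}=\log(1/\alpha_{ij})/G^\star_{ij}+C_{ij}>0$. Conditioning at the start of each evaluation gives

$$
\mathbb E[N]\le\sum_{k=1}^M\mathbb E[I_kV_{i_kj_k}]\le M\,\mathbb E\Bigl[\max_{(i,j)\in\mathcal E}V_{ij}\Bigr].\qquad∎
$$
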